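\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\on}{^{\mathrm{on}}}
\newcommand{\off}{^{\mathrm{off}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Asymptotically Minimal Actuator Activation for Holding an Underactuated Spacecraft on Target under a Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often the actuators of an underactuated mechanical system must be switched on to keep the configuration error below $\eps$ under a rate limit $\Omega$. Each activation holds a constant input, and error and rate are measured in the same Euclidean norm. A semidefinite program converts the force missing in the unactuated directions into a number $\varphi(t)$. We design a causal composite trigger that fires bursts of pulses, and we prove lower bounds that hold even when the future disturbance is known. Suppose that the reference is at rest, or that the limit is placed on the velocity error. Then arbitrarily small $\eps$ requires $\varphi\le\Omega^2$. If this holds with a margin, the quadratic velocity forces reach every unactuated direction, and pulse amplitudes are unrestricted, then the least number of activations is $(2\eps\Omega)^{-1}\int\varphi\,dt+o(1/\eps)$. The trigger attains it without knowing the disturbance. For a spacecraft with torques about two principal axes of inertias $J_1\ne J_2$, holding a fixed attitude against a torque $d_3$ about the third axis, this is $|d_3|/(|J_1-J_2|\Omega\eps)$ activations per unit time to leading order. For this spacecraft we further find the exact constants under equal acceleration limits of order $1/\eps$ on the two axes. With unrestricted amplitudes, we also find, up to its boundary, the set of initial states from which the target can be acquired robustly within the rate limit.
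\end{abstract}

\begin{IEEEkeywords}
Intermittent Control; Constrained Attitude Control; Underactuated Systems; Fundamental Limits
\end{IEEEkeywords}

\section{INTRODUCTION}

Intermittent control leaves the actuators off whenever the task permits. It matters for spacecraft because a thruster survives only a limited number of firings, and those firings must cover years of attitude maintenance. The basic design question is therefore how few activations suffice for a given accuracy.

Existing designs follow two paths. Time-dependent schemes prescribe periodic \cite{li} or aperiodic \cite{liu} on-off schedules. State-dependent schemes let events switch the actuators on and off \cite{ong}. Following the second path, Lei, Meng, Wang, Wang and Sun \cite{lei} applied a composite trigger to the backstepping error of a fully actuated spacecraft with a rate limit and input saturation. They observed a trade-off between the trigger count and the accuracy, and they asked whether the approach extends to general nonlinear frameworks and when the constrained problem is feasible. These works give sufficient conditions and do not bound the count from below. For fully actuated double integrators with a constant disturbance, the trade-off is described by limit cycles whose switching rate is of order $\eps^{-1/2}$ at accuracy $\eps$ \cite{garulli,leomanni}. Their speed is of order $\eps^{1/2}$, so a rate limit plays no role at high accuracy.

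The problem changes once an actuator has reached the end of its life. A spacecraft with two torques is generically still controllable \cite{crouch}, but a disturbance about the lost axis must be opposed by gyroscopic torque. This requires speed, speed within a small tolerance requires frequent reversals, and each reversal costs an activation. The rate limit, the saturation level and the activation count considered in \cite{lei} thus become coupled.

It is classical that fast oscillations create forces in unactuated directions. Approximate tracking by this mechanism is developed in \cite{martinez}, \cite[Theorem 12.26]{bullo} and \cite{morin}. The most general sufficient conditions known to us are those of Barbero-Li\~n\'an and Sigalotti \cite{bs1,bs2}. The cone of forces produced by vibration also appears in \cite{bressan}, and input waveforms are optimized within an averaging framework in \cite{tahmasian}. To our knowledge, none of these works determines the least cost of a given accuracy under a rate limit. Such costs are studied as the complexity of motion planning. Exact constants are known for some driftless systems \cite{gauthier}. For systems with drift, Jean and Prandi \cite{jean} obtain orders of magnitude when the input vector fields alone are bracket generating, which excludes force-controlled mechanical systems.

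Motivated by these issues, this paper determines the cost for underactuated mechanical systems, with accuracy and rate measured in one Euclidean norm. The main contributions are as follows.

\textbf{1.} Firstly, we identify a scalar demand $\varphi(t)$, the value of a semidefinite program. As $\eps\to0$, it gives lower bounds on the rate limit, the saturation level, the total impulse and the number of activations of any input (Theorem \ref{T1}).

\textbf{2.} Subsequently, we give a causal state-feedback trigger for unknown bounded measurable disturbances, valid on the whole time axis (Theorem \ref{T2}). It needs a margin on $\varphi$, and it needs the quadratic velocity forces to reach every unactuated direction. With unrestricted pulse amplitudes it attains the least impulse to leading order. It also attains the least number of activations if the reference is at rest or the limit is placed on the velocity error (Corollary \ref{C1}). Otherwise the count is determined up to an explicit factor. Periodic actuation can be worse by an arbitrarily large factor (Proposition \ref{P1}).

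\textbf{3.} Finally, we treat a spacecraft with torques about two principal axes of unequal inertia. Under a velocity-error limit and equal acceleration limits of order $1/\eps$, we find the exact disturbance threshold and count (Theorem \ref{T3}). With unrestricted amplitudes, a fixed target can be acquired from every attitude, provided the initial rate strictly satisfies the conditions that are necessary for keeping the rate limit at all (Theorem \ref{T4}).

Triggering on a backstepping error is an idea taken from \cite{lei}. The lower bounds use two classical tools, the virial identity and weak limits of oscillating velocities.

\textit{Notations.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Sigma\succeq0$ means that $\Sigma$ is symmetric positive semidefinite. $|E|$ is the length of an interval $E$, and $a^\times b=a\times b$. The letter $C$ denotes positive constants that do not depend on $\eps$ and may change from line to line.

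\section{PROBLEM FORMULATION}

\subsection{System Modeling}

Consider $m\ge1$ actuated and $p\ge1$ unactuated degrees of freedom. Split the configuration error as $e=(x,y)\in\R^m\times\R^p$ and the velocity error as $\nu=(v,w)$. The error system is
\begin{equation}\label{sys}
\dot e=\nu+r_e,\qquad
\dot v=G(t,e)u+r_v,\qquad
\dot w=B_t(v)+H_tv-F(t)+r_w .
\end{equation}
Here $u\in\R^m$, and $B_t(v)=(v\T B_t^1v,\dots,v\T B_t^pv)$ with symmetric matrices $B_t^j$. The signal $F$ is the acceleration that the reference and the disturbance require in the unactuated directions. The limited velocity is $\nu+c(t,e)$, where $c$ represents the reference velocity.

\begin{assumption}\label{A1}
There are constants $L,\bar\eps>0$ and $0\le c_0<\Omega$ such that the following holds for $t\ge0$, $\|e\|\le\bar\eps$ and $\|\nu\|\le2\Omega$. The functions $B_t^j$, $H_t$, $G$, $c$ are bounded by $L$ and $L$-Lipschitz, $\|G^{-1}\|\le L$ and $\|c\|\le c_0$. The signal $F$ is measurable. The terms $r_e,r_v,r_w$ are measurable in $t$ and Lipschitz in $(e,\nu)$, and
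\[
\|F\|\le L,\quad \|r_e\|\le L\|e\|,\quad \|r_v\|\le L,\quad \|r_w\|\le L(\|e\|+\|w\|).
\]
\end{assumption}

\begin{remark}
Consider $M(q)\ddot q+g(q,\dot q)=S(q)u+d(t)$, with $M$ positive definite, $S$ of rank $m$, and $g$ polynomial of degree at most two in $\dot q$. Let $Q(q)$ be an orthogonal matrix whose first $m$ columns span the range of $M^{-1}S$. Suppose that these data are smooth, the reference $q_d$ stays in a compact set, $\ddot q_d$ and $d$ are bounded, and $\sup\|\dot q_d\|<\Omega$. Put
\[
e=Q(q_d)\T(q-q_d),\qquad \nu=Q(q)\T(\dot q-\dot q_d),\qquad c=Q(q)\T\dot q_d .
\]
Then $\|\nu+c\|=\|\dot q\|$, and $\dot w$ is a polynomial of degree at most two in $\nu$ that does not contain $u$. Its value at $e=0$, $w=0$ defines $B_t$, $H_t$ and $F$, and Assumption \ref{A1} holds. The attitude system is treated in Section \ref{APP}.
\end{remark}

For $f\in\R^p$ define
\begin{equation}\label{sdp}
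\Phi_t(f)=\min\{\tr\Sigma:\ \Sigma\succeq0,\ \tr(B_t^j\Sigma)=f_j,\ j=1,\dots,p\},
\qquad \varphi(t)=\Phi_t(F(t)),
\end{equation}
with the value $+\infty$ if the program is infeasible. Thus $\Phi_t(f)$ is the least mean square speed of a vibration whose mean quadratic force is $f$. It is subadditive and positively homogeneous in $f$, and lower semicontinuous in $(t,f)$. We call $\varphi$ the \emph{demand}. The next assumption is used only for the controller.

\begin{assumption}\label{A2}
$\Phi_t(f)\le L\|f\|$ for all $t\ge0$ and $f\in\R^p$.
\end{assumption}

By separation, $\Phi_t$ is finite everywhere exactly when $\sum_j\lambda_jB_t^j$ is indefinite for every $\lambda\ne0$. Assumption \ref{A2} asks for this uniformly in time.

\subsection{Constraint Description}

\subsubsection{Rate Limitation}
We require
\begin{equation}\label{rate}
\|\nu+c(t,e)\|\le\Omega,
\end{equation}
and write $\Omega_*(t)=(\Omega^2-\|c(t,0)\|^2)^{1/2}$. If the reference is at rest, or if the limit is placed on the velocity error, then $c\equiv0$ and $\Omega_*=\Omega$.

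\subsubsection{Intermittent Actuation}
A \emph{pulse train} is an input that is constant on each member of a locally finite family of disjoint intervals, called pulses, and zero elsewhere. Each pulse is one sample-and-hold activation, as in \cite{ong,lei}. Adjacent pulses are allowed and are counted separately. Let $N(T)$ be the number of pulses that meet $[0,T]$. The \emph{impulse} of an input is $\mathcal I(T)=\int_0^T\|Gu\|\,dt$.

\subsubsection{Input Saturation}
A saturation level is written as $\|Gu\|\le\alpha/\eps$. Theorem \ref{T1} shows that this order is necessary. Its effect is expressed by the arithmetic and harmonic means of $\min(1,\sqrt{2\kappa s})$ over $s\in[0,1]$:
\begin{equation}\label{means}
\mu_a(\kappa)=\begin{cases}\frac23\sqrt{2\kappa},&\kappa\le\frac12,\\[2pt] 1-\frac1{6\kappa},&\kappa\ge\frac12,\end{cases}
\qquad
\mu_h(\kappa)=\begin{cases}\frac12\sqrt{2\kappa},&\kappa\le\frac12,\\[2pt] \frac{2\kappa}{2\kappa+1},&\kappa\ge\frac12.\end{cases}
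\end{equation}
Both are continuous and increase to $1$ as $\kappa\to\infty$.

\subsection{Control Objective}

A solution is \emph{$\eps$-admissible} on an interval if $\|e\|\le\eps$ and \eqref{rate} hold there. The objective is to decide when such solutions exist for small $\eps$, to find the least $N(T)$ and $\mathcal I(T)$, and to attain them causally. The controller measures $(e,\nu)$ and knows the current values of $B_t$, $G(t,0)$ and $c(t,0)$. It does not know $F$, $H_t$, $r_e$, $r_v$ or $r_w$.

\section{MAIN DESIGN}\label{DESIGN}

The controller has two layers. The outer layer lets a small velocity error accumulate in the unactuated directions. The inner layer then cancels it with a \emph{burst}, in which $x$ shuttles across the tolerance ball as fast as the constraints allow. Set
\begin{equation}\label{par}
\eta=\eps^{1/5},\qquad\rho=\eta^4,\qquad\gamma=\eta^{-3},\qquad z=w+\gamma y,\qquad W(t)=\Phi_t(-z(t)).
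\end{equation}
Here $z$ is the backstepping error for the virtual control $-\gamma y$. Note that $\eta\rho=\eps$ and $\gamma\rho=\eta$.

\subsection{Composite Trigger Mechanism Design}

\subsubsection{The Turn-off Mechanism}
At $t_k\on$ the controller samples the state and plans a burst, whose length is set by the sampled error. The instant $t_k\off$ is the end of this burst. The input is zero on $[t_k\off,t_{k+1}\on)$.

\subsubsection{The Turn-on Mechanism}
Let $t_0\on=0$ and
\begin{equation}\label{turnon}
t_{k+1}\on=\min\Big\{t_k\off+\rho,\ \inf\{t\ge t_k\off:\ W(t)\ge\rho\}\Big\}.
\end{equation}
The time-out keeps $x$ from drifting when the demand is small.

\subsection{Control Law Derivation}

A burst is a planned motion $\dot x^0=v^0$, $\dot v^0=b$, with $b$ a pulse train, which starts from the sampled $(x,v)$ and ends at rest at the origin. The applied input is
\begin{equation}\label{law}
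u(t)=G(t_k\on,0)^{-1}b(t).
\end{equation}

\textit{Step 1: recentering.} Apply two pulses of length $\eps$, with values
\begin{equation}\label{rec}
b=-\frac{x}{\eps^2}-\frac{3v}{2\eps}\qquad\text{and then}\qquad b=\frac{x}{\eps^2}+\frac{v}{2\eps},
\end{equation}
where $x,v$ are sampled at $t_k\on$. They bring $(x^0,v^0)$ to $(0,0)$.

\textit{Step 2: shuttling.} Take a minimizer in \eqref{sdp} for $t=t_k\on$ and $f=-z(t_k\on)$, and write it as $\sum_{i=1}^m\lambda_i\xi_i\xi_i\T$ with orthonormal $\xi_i$. For each $i$ in turn, define $s_+,s_->0$ by
\[
\|c(t_k\on,0)\pm s_\pm(\xi_i,0)\|=\Omega .
\]
A \emph{stroke} is a rest-to-rest motion of a scalar $X$ with $-s_-\le\dot X\le s_+$. It accelerates with magnitude $\alpha/\eps$, coasts if the speed limit is reached, and brakes with magnitude $\alpha/\eps$. A \emph{lap} is the stroke from $-\eps$ to $\eps$ followed by the stroke back. Let $\Lambda_i$ be the integral of $\dot X^2$ over a lap.

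If $\lambda_i<\Lambda_i$, skip this direction. Otherwise let $X$ make a stroke from $0$ to $-\eps$, then $\lfloor\lambda_i/\Lambda_i\rfloor$ laps, then a stroke back to $0$, and put $x^0=(1-\eta)X\xi_i$. The braking phase of one stroke and the starting phase of the next have the same acceleration, so they form one pulse.

\section{STABILITY AND OPTIMALITY ANALYSIS}

\subsection{Main Theorems}

The first theorem makes no causality assumption and allows any initial state.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold, and fix $F$ and $T>0$. Suppose that, along a sequence $\eps\to0$, there are integrable inputs with $\eps$-admissible solutions on $[0,T]$. Then, along this sequence:
\begin{enumerate}
\item[(i)] $\varphi(t)\le\Omega_*(t)^2$ for almost every $t\in[0,T]$;
\item[(ii)] $\liminf\eps\,\mathcal I(T)\ge\int_0^T\varphi\,dt$;
\item[(iii)] if the inputs are pulse trains, $\liminf\eps N(T)\ge\frac1{2\Omega}\int_0^T\varphi\,dt$;
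\item[(iv)] if $\|Gu\|\le\alpha/\eps$ with $\alpha$ fixed, $\varphi(t)\le\alpha$ for almost every $t\in[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PT1}.\end{proof}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $\theta\in(0,1)$ and $\alpha_0>0$. There are $\eps_0,C>0$, depending only on $m,p,L,\bar\eps,c_0,\Omega,\theta,\alpha_0$, with the following property. Let $\eps\le\eps_0$ and $\alpha\ge\alpha_0$, and evaluate $\mu_a,\mu_h$ at $\kappa=\alpha/(\Omega+c_0)^2$. Suppose that $\|e(0)\|\le\eps^{3/2}$, $\|\nu(0)\|\le\eps^{9/10}$ and
\begin{equation}\label{margin}
\varphi(t)\le\theta\mu_a\mu_h\,\Omega_*(t)^2\quad\text{for almost every }t\ge0 .
\end{equation}
Then the controller of Section \ref{DESIGN} gives an $\eps$-admissible solution on $[0,\infty)$ with $\|Gu\|\le\alpha/\eps$. Each pulse lasts at most $C\eps$, and consecutive bursts are separated by a rest of at least $\rho/C$. For every $T\ge0$,
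\begin{align}
\eps N(T)&\le\int_0^T\frac{\varphi(t)}{2\mu_a\Omega_*(t)}\,dt+C\eps^{1/5}(T+1),\label{Nup}\\
\eps\,\mathcal I(T)&\le\frac1{\mu_a}\int_0^T\varphi(t)\,dt+C\eps^{1/5}(T+1).\label{Iup}
\end{align}
\end{theorem}
\begin{proof}See Appendices \ref{PBURST}--\ref{PWHOLE}.\end{proof}

Let $N_\eps^*(T)$ and $\mathcal I_\eps^*(T)$ be the infima of $N(T)$ and $\mathcal I(T)$ over all initial states and all pulse trains, of any amplitude, that give $\eps$-admissible solutions on $[0,T]$. These pulse trains may depend on the whole disturbance.

\begin{corollary}[Activation law]\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\esssup_{t\ge0}\varphi/\Omega_*^2<1$. Then, for each $T>0$, as $\eps\to0$,
\[
\eps\,\mathcal I_\eps^*(T)\to\int_0^T\varphi\,dt,\qquad
\int_0^T\frac{\varphi}{2\Omega}\,dt-o(1)\le\eps N_\eps^*(T)\le\int_0^T\frac{\varphi}{2\Omega_*}\,dt+o(1).
\]
In particular, if $c\equiv0$,
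\begin{equation}\label{main}
\lim_{\eps\to0}\eps N_\eps^*(T)=\frac1{2\Omega}\int_0^T\varphi(t)\,dt .
\end{equation}
The causal controller with $\alpha=\eps^{-1/5}$, started at zero error, attains the impulse limit and, if $c\equiv0$, the limit \eqref{main}.
\end{corollary}
\begin{proof}
For this $\alpha$, both $\mu_a$ and $\mu_h$ tend to $1$. Hence \eqref{margin} holds for a fixed $\theta<1$ and all small $\eps$, and Theorem \ref{T2} gives the upper bounds. Theorem \ref{T1}, applied to nearly minimizing pulse trains, gives the lower bounds.
\end{proof}

\subsection{Further Discussion on the System's Behavior}

One crossing of the tolerance ball at speed $s$ contributes $2\eps s$ to $\int\|v\|^2dt$ and costs one activation. It is therefore cheapest to cross at the rate limit and to rest afterwards. A controller that acts once in every period cannot do this.

\begin{proposition}\label{P1}
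In the setting of Theorem \ref{T1}, suppose that each interval $[kh,(k+1)h)$ carries exactly one pulse, which starts at $kh$ and has arbitrary width and value. The period $h$ may depend on $\eps$. Then $\liminf\eps/h\ge\frac1{10}\esssup_{[0,T]}\sqrt\varphi$.
\end{proposition}
\begin{proof}See Appendix \ref{PP1}.\end{proof}

Under the hypotheses of Corollary \ref{C1}, with $c\equiv0$ and constant $\varphi>0$, periodic actuation thus needs asymptotically at least $\Omega/(5\sqrt\varphi)$ times as many activations as the composite trigger. This factor is unbounded as the demand decreases.

Up to a constant factor, $B_t$ is the symmetric product of the input vector fields modulo their span. Without a rate limit, iterated symmetric products make further references trackable \cite{bs1,bs2}. By Theorem \ref{T1}(i), under any fixed rate limit $F(t)$ must lie in the convex cone generated by the values of $B_t$, so the iterated products add nothing.

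Two questions are left open. The case $\esssup\varphi/\Omega_*^2=1$ is not decided. For $c\not\equiv0$, the threshold and the impulse are exact, but the count is determined only up to the factor $\sup\Omega/\Omega_*$. For the reference and rate limit used in \cite{lei}, this factor is below $1.011$.

\section{APPLICATION AND ANALYSIS}\label{APP}

\subsection{Scenario Establishment}

We use the attitude error model of \cite{lei} with two torques:
\[
\dot q_{ev}=\tfrac12(q_{e0}\mathrm I+q_{ev}^\times)\omega_e,\qquad
J\dot\omega_e=J\omega_e^\times C_e\omega_d-JC_e\dot\omega_d-\omega^\times J\omega+Su+d .
\]
Here $(q_{ev},q_{e0})$ is the error quaternion with $q_{e0}\ge0$, $C_e$ is its rotation matrix, and $\omega=\omega_e+C_e\omega_d$ is the body rate. The inertia $J$ is known and positive definite, and $S\in\R^{3\times2}$ has rank two. We assume that $\|d\|\le D_m$, that $\dot\omega_d$ is bounded, and that $\sup\|\omega_d\|<\Omega$.

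Let $n$ be a unit normal to the range of $S$, and let $Q$ be an orthogonal matrix with last column $Jn/\|Jn\|$. Put $e=2Q\T q_{ev}$ and $\nu=Q\T\omega_e$, so that $\|e\|$ is the error angle to first order. Take $c=Q\T C_e\omega_d$ to limit $\|\omega\|$, or $c\equiv0$ to limit $\|\omega_e\|$. Since $w=n\T J\omega_e/\|Jn\|$, system \eqref{sys} and Assumption \ref{A1} hold with constant $G$ and
\[
B(v)=\frac{n\T(J\bar v\times\bar v)}{\|Jn\|},\quad \bar v=Q\binom v0,\qquad
F=\frac{\tau}{\|Jn\|},\quad \tau=n\T(J\dot\omega_d+\omega_d\times J\omega_d-d).
\]
Let $\sigma_\pm$ be the maximum of $\pm n\T(J\bar v\times\bar v)$ over $\|v\|=1$. If both are positive, Assumption \ref{A2} holds and
\[
\varphi=\max(\tau/\sigma_+,\,-\tau/\sigma_-).
\]
To see when they are positive, diagonalize the quadratic form of $J^{-1}$ restricted to $n^\perp$, with eigenvalues $\beta_1,\beta_2$. If $J\bar v\in n^\perp$ has coordinates $(l_1,l_2)$ in the eigenbasis, then $n\T(J\bar v\times\bar v)=\pm(\beta_2-\beta_1)l_1l_2$. So $\sigma_\pm>0$ when $\beta_1\ne\beta_2$. When $\beta_1=\beta_2$ we have $B=0$, and Theorem \ref{T1} shows that arbitrary accuracy requires $\tau=0$ almost everywhere.

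In the rest of this section, $J=\mathrm{diag}(J_1,J_2,J_3)$, the torques $u_1,u_2$ act about the first two axes, $Q=\mathrm I$, and $\Delta=|J_1-J_2|>0$. Then $B(v)=(J_1-J_2)v_1v_2/J_3$ and $\varphi=2|\tau|/\Delta$. The minimizer in \eqref{sdp} is a multiple of $\xi_+\xi_+\T$ or $\xi_-\xi_-\T$, where $\xi_\pm=(1,\pm1)/\sqrt2$. For a fixed target, $|\tau|=|d_3|$, and if $\esssup|d_3|<\Delta\Omega^2/2$, then \eqref{main} reads
\[
\lim_{\eps\to0}\eps N_\eps^*(T)=\frac1{\Delta\,\Omega}\int_0^T|d_3|\,dt .
\]

\subsection{The Exact Law under Input Saturation}

\begin{theorem}\label{T3}
Let $c\equiv0$, fix $\alpha>0$, and evaluate $\mu_a,\mu_h$ at $\kappa=\alpha/\Omega^2$. Impose $|u_i|/J_i\le\alpha/(\sqrt2\,\eps)$ for $i=1,2$. If $\eps$-admissible solutions exist on $[0,T]$ along a sequence $\eps\to0$, then
\begin{equation}\label{cap}
|\tau(t)|\le\tfrac12\mu_a\mu_h\,\Delta\,\Omega^2\quad\text{for almost every }t\in[0,T].
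\end{equation}
If the inputs are pulse trains, then also
\begin{equation}\label{satN}
\liminf\eps N(T)\ge\frac1{\mu_a\Delta\,\Omega}\int_0^T|\tau|\,dt .
\end{equation}
Conversely, let $\esssup_{t\ge0}|\tau|<\frac12\mu_a\mu_h\Delta\Omega^2$. Then for small $\eps$ the controller of Section \ref{DESIGN}, started at zero error, meets all the constraints for all time, and its $\eps N(T)$ converges to the right side of \eqref{satN}.
\end{theorem}
\begin{proof}See Appendix \ref{PT3}.\end{proof}

\begin{remark}
The rigid-body equations are unchanged when time is multiplied by $\eps^{-1/2}$, rates by $\eps^{1/2}$ and torques by $\eps$. Theorem \ref{T3} therefore also describes actuators of fixed strength, with a disturbance of order $\eps$ and a rate limit of order $\eps^{1/2}$.
\end{remark}

\subsection{Acquisition from an Arbitrary Attitude}

\begin{theorem}\label{T4}
Let the target be fixed, the pulse amplitudes unrestricted, and $\|\omega(0)\|<\Omega$. Consider all disturbances with $\|d\|\le D_m$ and $|d_3|\le D$, where $0<D\le D_m$.
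\begin{enumerate}
\item[(i)] If $\Delta(\Omega^2-\omega_3(0)^2)<2D$, there is a constant disturbance for which every input violates $\|\omega\|\le\Omega$.
\item[(ii)] If $\Delta(\Omega^2-\omega_3(0)^2)>2D$, there are $T_0,\eps_0,C>0$ with the following property. For every initial attitude and every $\eps\le\eps_0$, a causal pulse controller ensures, for all these disturbances, that $\|\omega\|\le\Omega$ for $t\ge0$, that $\|e\|\le\eps$ for $t\ge T_0$, and that
\[
\limsup_{T\to\infty}\frac{\eps N(T)}{T}\le\frac{D}{\Delta\,\Omega}+C\eps^{1/5}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PT4}.\end{proof}

\subsection{Numerical Evaluation}

The following values evaluate the leading-order formulas. They are not simulations, and we do not claim that the chosen accuracy is below $\eps_0$. Take the diagonal inertias $2.8$, $2.6$ and $1.9$ kg\,m$^2$ and the limit $\Omega=3^\circ$/s from \cite{lei}, and suppose that the axis of inertia $2.6$ is lost. Then $\Delta=0.9$ kg\,m$^2$, and the disturbance threshold is $1.2\times10^{-3}$ N\,m. Holding $0.5^\circ$ against $|d_3|=10^{-5}$ N\,m takes $0.024$ activations per second. If both accelerations are limited to $0.05/2.8$ rad/s$^2$, then $\kappa=0.080$. The threshold falls to $6.6\times10^{-5}$ N\,m and the rate rises to $0.091$ per second.

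\section{CONCLUSION}

This paper relates accuracy, rate limit and actuator use for underactuated mechanical systems through a single demand $\varphi$. The lower bounds hold for every input. Under a nondegeneracy condition and a margin on the demand, and with unrestricted amplitudes, a causal composite trigger attains the least impulse to leading order. It attains the least number of activations as well when the reference is at rest or the limit is on the velocity error. In that case, advance knowledge of the disturbance saves nothing to leading order. Further work is needed on the exact count for a moving reference with a limit on the absolute rate, on unequal saturation levels, and on measurement noise.

\section{APPENDIX: Proofs}

\subsection{Proof of Theorem \ref{T1}}\label{PT1}

On admissible solutions $\|\nu\|\le2\Omega$, and hence $\|\dot w\|\le C$. For every interval $E\subset[0,T]$, the first equation of \eqref{sys} gives $\|\int_E\nu\,dt\|\le(2+L|E|)\eps$. Thus $\nu\to0$ weakly-$*$ in $L^\infty(0,T)$. Taking an interval of length $\sqrt\eps$ that contains a given $t$, and using $\|\dot w\|\le C$, we also get $\|w(t)\|\le C\sqrt\eps$. So $r_w\to0$ uniformly, and integrating the last equation of \eqref{sys} gives
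\begin{equation}\label{bal}
\int_EB_t(v)\,dt\to\int_EF\,dt\qquad\text{for every interval }E\subset[0,T].
\end{equation}

Pass to a subsequence that realizes the lower limit under consideration and along which $vv\T$ converges weakly-$*$ to some $\Sigma(t)\succeq0$. By \eqref{bal}, $\tr(B_t^j\Sigma(t))=F_j(t)$ almost everywhere. Therefore
\begin{equation}\label{tr}
\varphi(t)\le\tr\Sigma(t)\quad\text{almost everywhere}.
\end{equation}

By \eqref{rate}, $\|v\|^2\le\|\nu\|^2\le\Omega_*^2-2c(t,0)\T\nu+C\eps$. The weak limit is $\tr\Sigma\le\Omega_*^2$, which proves (i).

Let $r_x$ be the first $m$ components of $r_e$. The virial identity
\[
\frac{d}{dt}(x\T v)=\|v\|^2+x\T Gu+r_x\T v+x\T r_v
\]
gives, for every interval $E\subset[0,T]$,
\[
\int_E\|v\|^2dt\le\eps\int_E\|Gu\|\,dt+C\eps(1+|E|).
\]
With \eqref{tr}, the choice $E=[0,T]$ proves (ii), and arbitrary $E$ proves (iv).

For (iii), consider one pulse and put $g(t)=G(t,e(t))u$ on it. The matrix $G(t,e(t))$ is Lipschitz in $t$ and has a bounded inverse, so $\|g(t)-g(s)\|\le C_1|t-s|\,\|g(s)\|$. Let $E\subset[0,T]$ be a subinterval of the pulse with $|E|\le\ell_0=1/(2C_1)$. By \eqref{rate}, $v$ changes by at most $2\Omega+C|E|$ over $E$. Comparing $g$ with its value at one point of $E$, we obtain
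\begin{equation}\label{onepulse}
\int_E\|g\|\,dt\le\frac{1+C_1|E|}{1-C_1|E|}\Big\|\int_Eg\,dt\Big\|\le2\Omega+C|E| .
\end{equation}
A longer subinterval $E$ splits into at most $2|E|/\ell_0$ pieces of length at most $\ell_0$. Thus the bound $2\Omega+C|E|$ holds for it too, with a larger $C$. Summing over the pulses gives $\mathcal I(T)\le2\Omega N(T)+CT$, and (iii) follows from (ii). \hfill$\square$

\subsection{Proof of Proposition \ref{P1}}\label{PP1}

We may assume $\int_0^T\varphi\,dt>0$. Since $N(T)\le T/h+1$, Theorem \ref{T1}(iii) gives $h\le C\eps$ for small $\eps$. On a period contained in $[0,T]$, let $(x^0,v^0)$ be the double-integrator motion with the same initial value as $(x,v)$ and with acceleration $G(kh,e(kh))u$. By \eqref{onepulse}, $\|v-v^0\|\le Ch$. Hence $\|x^0\|\le\eps':=\eps+C\eps^2$.

Let $\ell$ be the pulse width and $s$ the final value of $\|v^0\|$. Markov's inequality says that a real quadratic bounded by $M$ on an interval of length $\ell$ has derivative at most $8M/\ell$ in absolute value there. Applied to the projection of $x^0$ on the direction of the final velocity, it gives $s\ell\le8\eps'$. The coast gives $s(h-\ell)\le2\eps'$. Thus $s\le10\eps'/h$.

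During a period, $v^0$ stays on the segment between its initial and final values. The initial value is within $Ch$ of the final value in the preceding period. So $\|v\|\le10\eps'/h+Ch$ on $[h,T-h]$. The claim follows from \eqref{tr} along a subsequence realizing $\liminf\eps/h$. \hfill$\square$

\subsection{Properties of a Planned Burst}\label{PBURST}

In this and the next two subsections, $\eps$ is small, and all constants, including those in $O(\cdot)$, depend only on the quantities listed in Theorem \ref{T2}. Since $\alpha\ge\alpha_0$, the numbers $\mu_a$ and $\mu_h$ are bounded away from zero. The function $\Omega_*$ is Lipschitz and bounded away from zero. Write $t_k=t_k\on$ and $W_k=W(t_k)$. We first note that
\begin{equation}\label{lip}
\|f\|\le C_2\Phi_t(f),\qquad|\Phi_t(f)-\Phi_t(f')|\le L\|f-f'\|,\qquad|\Phi_t(f)-\Phi_s(f)|\le C|t-s|\,\|f\| .
\end{equation}
The first bound follows from $|\tr(B_t^j\Sigma)|\le L\tr\Sigma$. The second follows from subadditivity and Assumption \ref{A2}. For the third, a minimizer for $(s,f)$ is feasible for some $(t,f')$ with $\|f'-f\|\le C|t-s|\,\|f\|$. Apply the second bound, and then exchange $s$ and $t$.

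\begin{lemma}\label{L1}
Suppose that $\|x(t_k)\|\le\eta\eps$, $\|v(t_k)\|\le\eta$ and $W_k\le\rho$. Extend $x^0,v^0,b$ by zero after the burst. Then
\begin{gather}
\|x^0\|\le(1-\eta)\eps,\qquad\|(v^0,0)+c(t_k,0)\|\le\Omega-\eta(\Omega-c_0),\qquad\|b\|\le(1-\eta)\alpha/\eps,\label{b1}\\
\int_{t_k}^{t_k\off}B_{t_k}(v^0)\,dt=-z(t_k)+O(\eps).\label{b2}
\end{gather}
Each pulse lasts at most $C\eps$. If $N_k$ is the number of pulses in the burst, then
\begin{equation}\label{b3}
t_k\off-t_k\le\frac{W_k}{\mu_a\mu_h\Omega_*(t_k)^2}+C\eps,\qquad
N_k\le\frac{W_k}{2\eps\mu_a\Omega_*(t_k)}+C,\qquad
\int\|b\|\,dt\le\frac{W_k}{\eps\mu_a}+C .
\end{equation}
\end{lemma}

\begin{proof}
During recentering, \eqref{rec} gives $\|b\|\le3\eta/\eps$, $\|v^0\|\le2\eta$ and $\|x^0\|\le3\eta\eps$. So \eqref{b1} holds there, and it clearly holds after the burst. During shuttling, with $c=c(t_k,0)$,
\[
(v^0,0)+c=(1-\eta)\big(\dot X(\xi_i,0)+c\big)+\eta c
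\]
has norm at most $(1-\eta)\Omega+\eta c_0$. The other two bounds in \eqref{b1} hold by construction.

Fix $i$ and write $\Omega_*=\Omega_*(t_k)$. The numbers $s_+$ and $-s_-$ are the roots of $\|c+s(\xi_i,0)\|^2=\Omega^2$. Hence
\[
s_+s_-=\Omega_*^2,\qquad2\Omega_*\le s_++s_-\le2\Omega,\qquad\Omega-c_0\le s_\pm\le\Omega+c_0 .
\]
On a stroke between $-\eps$ and $\eps$ with speed limit $s$, the speed is $\min\big(s,\sqrt{2\alpha(1-|X|/\eps)}\big)$. Therefore the stroke has $\int\dot X^2dt=2\eps s\,\mu_a(\alpha/s^2)$, duration $2\eps/(s\,\mu_h(\alpha/s^2))$, and $\int|\ddot X|\,dt\le2s$. Since $\alpha/s_\pm^2\ge\kappa$,
\[
2\eps\mu_a(s_++s_-)\le\Lambda_i\le4\eps\Omega .
\]
The duration, the number of pulses and the impulse contributed by one lap are thus at most
\[
\frac{2\eps(s_++s_-)}{\mu_h\Omega_*^2}\le\frac{\Lambda_i}{\mu_a\mu_h\Omega_*^2},\qquad
2\le\frac{\Lambda_i}{2\eps\mu_a\Omega_*},\qquad
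2(s_++s_-)\le\frac{\Lambda_i}{\eps\mu_a},
\]
respectively. Recentering and the at most $2m$ strokes to and from the origin add $O(\eps)$ to the duration and to $\int\|v^0\|^2dt$, and $O(1)$ to the pulse count and the impulse. There are at most $\lambda_i/\Lambda_i$ laps in direction $i$, and $\sum_i\lambda_i=W_k$. This proves \eqref{b3}. A shuttling pulse lies within two strokes, so it lasts at most $C\eps$.

Finally, $\lfloor\lambda_i/\Lambda_i\rfloor\Lambda_i=\lambda_i+O(\eps)$, so
\[
\int B_{t_k}(v^0)\,dt=(1-\eta)^2\sum_i\lambda_iB_{t_k}(\xi_i)+O(\eps)=-(1-\eta)^2z(t_k)+O(\eps).
\]
Since $\eta\|z(t_k)\|\le C_2\eta\rho=C_2\eps$, this proves \eqref{b2}.
\end{proof}

\subsection{Boundedness on One On-Off Cycle}\label{PCYCLE}

Under the hypotheses of Lemma \ref{L1}, \eqref{turnon} and \eqref{b3} give $t_{k+1}-t_k\le C_3\rho$. Let $C_4$ bound $\|\dot w\|$ on the region of Assumption \ref{A1}, and put $K=C_2+C_3(C_4+1)+1$. We prove by induction that
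\begin{equation}\label{ind}
\|x(t_k)\|\le\eta\eps,\qquad\|v(t_k)\|\le\eta,\qquad W_k\le\rho,\qquad\gamma\|y(t_k)\|\le2K\rho .
\end{equation}
For $k=0$ this follows from the initial conditions, because $\gamma\|y(0)\|\le\eps^{9/10}$, $\|z(0)\|\le2\eps^{9/10}$ and $\rho=\eps^{4/5}$.

Assume \eqref{ind}. The three inequalities $\|e\|\le\eps$, \eqref{rate} and $\|z\|\le K\rho$ hold strictly at $t_k$. Consider any initial part of $[t_k,t_{k+1}]$ on which they hold. Let $r_y$ be the last $p$ components of $r_e$. Then $\dot y=-\gamma y+z+r_y$ with $\|z+r_y\|\le2K\rho$, so the bound $\gamma\|y\|\le2K\rho$ persists. Consequently
\begin{equation}\label{slow}
\|y\|\le C\eta^7,\qquad\|w\|\le C\eta^4,\qquad\gamma\|\dot y\|\le C\eta .
\end{equation}
It follows that $\|\dot z\|\le C_4+1$, and hence $\|z\|\le C_2\rho+C_3(C_4+1)\rho<K\rho$.

By \eqref{law}, $\|Gu-b\|\le C\rho\|b\|$, and by \eqref{b3}, $\int\|b\|\,dt\le C/\eta$. Integrating \eqref{sys} over a time of at most $C_3\rho$ gives
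\begin{equation}\label{fast}
\|v-v^0\|\le C\rho+C\rho/\eta\le C\eta^3,\qquad\|x-x^0\|\le C\rho(\eta^3+\eps)\le C\eta^7 .
\end{equation}
Together with \eqref{b1}, \eqref{slow} and $\|c(t,e)-c(t_k,0)\|\le C\rho$, this yields
\[
\|e\|\le\eps-\eta^6+C\eta^7<\eps,\qquad\|\nu+c(t,e)\|\le\Omega-\eta(\Omega-c_0)+C\eta^3<\Omega .
\]
So none of the three inequalities can become an equality. The solution therefore continues to $t_{k+1}$, and all these estimates hold on the whole cycle. Also $\|Gu\|\le(1+C\rho)(1-\eta)\alpha/\eps\le\alpha/\eps$.

Now let $t\in[t_k\off,t_{k+1}]$. By \eqref{slow} and \eqref{fast}, on the cycle we have
\[
\dot z=B_{t_k}(v^0)+H_{t_k}v^0-F+O(\eta).
\]
Integrate from $t_k$ to $t$. Use \eqref{b2}, the identity $\int_{t_k}^tv^0ds=-x(t_k)=O(\eps)$, and $\eta\rho=\eps$. The result is
\[
-z(t)=\int_{t_k}^tF(s)\,ds+O(\eps).
\]
Jensen's inequality, \eqref{lip} and $\rho^2\le\eps$ then give
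\begin{equation}\label{work}
W(t)\le\int_{t_k}^t\varphi(s)\,ds+C\eps,\qquad t\in[t_k\off,t_{k+1}].
\end{equation}
At $t=t_k\off$, the margin \eqref{margin} and the duration bound in \eqref{b3} imply
\[
W(t_k\off)\le\theta W_k+C\eps\le\tfrac12(1+\theta)\rho .
\]
By \eqref{lip} and the bound on $\dot z$, the function $W$ is $C$-Lipschitz on the cycle. Hence \eqref{turnon} gives $t_{k+1}-t_k\off\ge\rho/C$ and $W_{k+1}\le\rho$. Since $x^0$ and $v^0$ vanish at $t_{k+1}$, \eqref{fast} gives $\|x(t_{k+1})\|\le C\eta^7\le\eta\eps$ and $\|v(t_{k+1})\|\le\eta$. The bound on $y$ was shown to persist. This completes the induction.

\subsection{Estimates on the Whole Time Domain}\label{PWHOLE}

Every cycle lasts at least $\rho/C$. So the cycles cover $[0,\infty)$, there is no Zeno behavior, and at most $1+CT/\rho$ bursts start in $[0,T]$. For $k\ge1$, \eqref{work} gives $W_k\le\int_{t_{k-1}}^{t_k}\varphi\,dt+C\eps$. The function $\Omega_*$ varies by $O(\rho)$ on a cycle, and $\|Gu\|\le(1+C\rho)\|b\|$. Using $\rho^2\le\eps$ again, \eqref{b3} becomes
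\[
\eps N_k\le\int_{t_{k-1}}^{t_k}\frac{\varphi}{2\mu_a\Omega_*}\,dt+C\eps,\qquad
\eps\int_{t_k}^{t_{k+1}}\|Gu\|\,dt\le\frac1{\mu_a}\int_{t_{k-1}}^{t_k}\varphi\,dt+C\eps .
\]
For $k=0$ both left sides are at most $C\rho$. Sum over all $k$ with $t_k\le T$. The error terms total at most $C\rho+C\eps(1+T/\rho)\le C\eta(T+1)$. This proves \eqref{Nup} and \eqref{Iup}, and completes the proof of Theorem \ref{T2}. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}\label{PT3}

Fix a closed interval $E\subset[0,T]$ and put $V_\pm=\xi_\pm\T v$. Since $2v_1v_2=V_+^2-V_-^2$, \eqref{bal} gives
\begin{equation}\label{proj}
\frac2\Delta\Big|\int_E\tau\,dt\Big|\le\max_\pm\int_EV_\pm^2\,dt+o(1).
\end{equation}
Let $\xi$ be either of $\xi_\pm$, and put $X=\xi\T x$, $V=\xi\T v$ and $U=\xi\T Gu$. Then
\[
|X|\le\eps,\qquad|V|\le\Omega,\qquad|\dot X-V|\le L\eps,\qquad|\dot V-U|\le L,\qquad|U|\le\alpha/\eps .
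\]
Fix $\delta>0$, and let $\eps$ be so small that $L\eps\le\delta$ and $8L\eps<\delta^2$. Put $Y=\max(|V|-\delta,0)$, so that $V^2\le Y^2+2\delta\Omega$.

On a connected component $P$ of $\{t\in E:Y(t)>0\}$, the sign of $V$ is constant and $\dot X\operatorname{sgn}V\ge Y$. Hence $2\lambda:=\int_PY\,dt\le2\eps$. The at most two components that contain an endpoint of $E$ contribute at most $4\eps\Omega$ to $\int_EY^2dt$. Call the other components interior.

On an interior component, $Y$ vanishes at both ends and $|\dot Y|\le\alpha'/\eps$, where $\alpha'=\alpha+L\eps$. Use $s=\int Y\,dt\in[0,2\lambda]$ as the variable. Since $d(Y^2)/ds=2\dot Y$,
\[
Y\le\min\Big(\Omega,\sqrt{2\alpha'\min(s,2\lambda-s)/\eps}\Big).
\]
Let $\mu_a',\mu_h'$ be the means \eqref{means} at $\alpha'/\Omega^2$. Because $\lambda\le\eps$,
\[
\int_PY^2dt=\int_0^{2\lambda}Y\,ds\le2\lambda\Omega\mu_a',\qquad|P|=\int_0^{2\lambda}\frac{ds}Y\ge\frac{2\lambda}{\Omega\mu_h'} .
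\]
Therefore
\begin{equation}\label{comp}
\int_PY^2dt\le\min\big(2\eps\Omega\mu_a',\ \mu_a'\mu_h'\Omega^2|P|\big).
\end{equation}
Sum the second bound over the interior components and insert it in \eqref{proj}. Letting $\eps\to0$ and then $\delta\to0$ gives $\frac2\Delta|\int_E\tau\,dt|\le\mu_a\mu_h\Omega^2|E|$. As $E$ is arbitrary, \eqref{cap} follows.

Now let $u$ be a pulse train, and let $N(E)$ count the pulses that meet $E$. The components with $\sup Y\le\delta$ contribute at most $\delta^2|E|$ to $\int_EY^2dt$. Consider an interior component $P$ with $\sup_PY>\delta$. At some time in $P$ we have $U\operatorname{sgn}V<-L$. Indeed, otherwise $\dot Y\ge-2L$ almost everywhere on $P$, and the descent of $Y$ from $\delta$ to zero gives $\int_PY\,dt\ge\delta^2/(4L)>2\eps$.

Assign to $P$ the pulse that is active at such a time. On this pulse $|U|>L$, so $V$ is strictly monotone. The times of the pulse at which $|V|>\delta$ and $V$ has the sign opposite to $U$ thus form an interval. Hence no pulse is assigned to two components. The first bound in \eqref{comp} now gives
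\[
\int_EV^2dt\le2\eps\Omega\mu_a'N(E)+4\eps\Omega+(\delta^2+2\delta\Omega)|E| .
\]
Divide $[0,T]$ into consecutive closed intervals $E_1,\dots,E_l$. Then $\sum_jN(E_j)\le N(T)+l$. Apply \eqref{proj} on each of them, sum, and let $\eps\to0$ and then $\delta\to0$. This gives
\[
\frac2\Delta\sum_j\Big|\int_{E_j}\tau\,dt\Big|\le2\Omega\mu_a\liminf\eps N(T).
\]
The supremum of the sum over all partitions is $\int_0^T|\tau|\,dt$, which proves \eqref{satN}.

For the converse, apply Theorem \ref{T2} with $c_0=0$ and $\varphi=2|\tau|/\Delta$. Here $G=\mathrm{diag}(1/J_1,1/J_2)$, and shuttling takes place only along $\xi_\pm$. So $|u_i|/J_i\le(1-\eta)\alpha/(\sqrt2\eps)$ during shuttling, and $|u_i|/J_i\le3\eta/\eps$ during recentering. Both satisfy the imposed limit for small $\eps$. The upper bound \eqref{Nup} matches \eqref{satN}. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}\label{PT4}

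(i) Let $\varsigma=1$ if $\omega_3(0)\ge0$ and $\varsigma=-1$ otherwise. Take $d=(0,0,\varsigma D)$ and put $\zeta=\varsigma\omega_3$. As long as $\|\omega\|\le\Omega$, Euler's third equation gives
\[
J_3\dot\zeta\ge D-\Delta|\omega_1\omega_2|\ge D-\tfrac12\Delta(\Omega^2-\zeta^2).
\]
The right side is positive at $t=0$ and increases with $\zeta\ge0$. So $\zeta$ grows at least linearly, and the rate limit cannot hold for all time.

(ii) Apply the pulse $u_i=-J_i\omega_i(0)/\eps$ on $[0,\eps)$. During this pulse,
\[
\omega(t)=\big((1-t/\eps)\omega_1(0),\ (1-t/\eps)\omega_2(0),\ \omega_3(0)\big)+O(\eps),
\]
so the rate limit holds for small $\eps$.

At time $\eps$, start an auxiliary reference from the measured attitude. For a time $T_1$ it rotates about the third body axis, with a rate that passes linearly from $\omega_3(0)$ to zero. For a further time $T_1$ it turns about a fixed axis to the target, through an angle of at most $\pi$, following a fixed smooth rest-to-rest profile stretched to length $T_1$. Afterwards it stays at the target.

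In the first phase $\omega_d\times J\omega_d=0$, so $|\tau|\le D+C/T_1$, and $\Omega_*^2\ge\Omega^2-\omega_3(0)^2$. In the later phases $|\tau|\le D+C/T_1^2$ and $\Omega_*^2\ge\Omega^2-C/T_1^2$. By hypothesis we can fix $T_1$ so large that $\varphi/\Omega_*^2$ is bounded by a constant below $1$ and $\sup\|\omega_d\|<\Omega$. These bounds, and the constants in Assumptions \ref{A1} and \ref{A2}, do not depend on the initial attitude, the disturbance or $\eps$.

Relative to this reference, the errors at time $\eps$ are $e=0$ and $\|\nu\|\le C\eps\le\eps^{9/10}$. Theorem \ref{T2} therefore applies from time $\eps$, with $\alpha=\eps^{-1/5}$, for all small $\eps$. It gives the rate limit for all later times, and accuracy $\eps$ about the target from $T_0=2T_1+1$ on. After $T_0$ we have $\Omega_*=\Omega$ and $\varphi\le2D/\Delta$. Since $\mu_a=1-O(\eps^{1/5})$, the bound on the activation rate follows from \eqref{Nup}. \hfill$\square$

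\subsection{Suggestion for Parameter Selecting}

The exponents in \eqref{par} were chosen to keep the estimates simple, and the remainder $\eps^{1/5}$ is not claimed to be optimal. In the setting of Theorem \ref{T3}, the leading terms show which resource is worth increasing. If $\kappa\le\frac12$, then $\mu_a\Omega=\frac23\sqrt{2\alpha}$. A higher rate limit then brings no benefit, while four times the torque halves the count. If $\kappa\ge2$, additional torque can save at most one twelfth of the activations, and the rate limit is the quantity to relax.

\end{document}
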